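# Conjugate gradient methods for quadratic functions on Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stein (Nonlinear Anal. 63 (2005) e2621–e2628) used the metric gradient to carry the Polak–Ribière, Daniel and Fletcher–Reeves algorithms over to Banach spaces. We ask whether they keep their advantage over steepest descent on quadratic functions. Let $X$ be smooth, strictly convex, of dimension at least four, and isomorphic but not isometric to a Hilbert space. We prove that, on quadratics of condition number at most $K$, the worst-case convergence factor of the Polak–Ribière and Daniel algorithms is $1-\Theta(1/K)$. The classical square-root rate is therefore lost for every such norm, however close it is to a Hilbert norm. In every strictly convex non-Euclidean space of finite dimension at least three, all three algorithms can stagnate for any prescribed number of steps. For finite dimensional spaces with a real analytic dual norm, we also determine when a quadratic is minimized in two steps from every starting point. Two families occur: one generalizes Radon curves, and the other comes from isoparametric hypersurfaces in spheres.

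*Keywords:* Conjugate gradient methods; Metric gradient; Rate of convergence; Finite termination; Birkhoff orthogonality; Isoparametric hypersurfaces

## 1. Introduction

In 1952, Hestenes and Stiefel [10] showed that conjugate gradients minimize a positive definite quadratic on Euclidean $d$-space in at most $d$ steps. In 1967, Daniel [4] bounded the relative error after $i$ steps in Hilbert space by $4\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^{2i}$, where $\kappa$ is the condition number. Thus a digit of accuracy costs $O(\sqrt\kappa)$ steps, against order $\kappa$ for steepest descent. In 1972, Golomb and Tapia [8] defined the metric gradient. In 2005, Stein [17] used it to formulate the algorithms of Polak–Ribière [16], Daniel [4] and Fletcher–Reeves [7] in strictly convex Banach spaces. His convergence theorem gives no rate and does not address termination.

We ask whether the two classical properties survive. There are three results.

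- If the space is smooth, non-Hilbert and of dimension at least four, the Polak–Ribière and Daniel algorithms need order $\kappa$ steps per digit in the worst case (Theorem 5.1).
- If the space is non-Euclidean and of finite dimension at least three, no fixed number of steps of any of the three algorithms guarantees a fixed reduction of the error (Theorem 5.2).
- In finite dimensions, with a real analytic dual norm, termination in two steps from every starting point occurs in exactly two geometric situations (Theorem 6.1).

The closest earlier result is that of Knyazev and Lashuk [12]. They slow conjugate gradients to the steepest descent rate by choosing a new preconditioner adversarially at each step, in a space whose dimension exceeds the number of steps. In Theorem 5.1 the norm is fixed and given in advance, four dimensions suffice, and the slow convergence lasts forever.

In Euclidean space, slow behavior is known for nonquadratic functions [5,13], and termination can fail when the first direction is not the negative gradient [3]. The idea of a run that repeats itself up to scale appears in [3,13]. Our functions are quadratic and our first direction is the standard one. For a different Banach space method, Heber, Schöpfer and Schuster [9] observed numerically that conjugacy deteriorates away from $\ell_2$.

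We do not determine the worst-case rate in dimension three, for nonsmooth spaces, or for the Fletcher–Reeves algorithm. Nor do we classify termination in three or more steps.

## 2. Conjugate gradient algorithms in Banach spaces

Let $X$ be a real, reflexive, strictly convex Banach space. For $0\ne g\in X^*$ let $n(g)$ be the unique unit vector with $g(n(g))=\|g\|$. The metric gradient of $F$ is $\nabla F(x)=\|\mathrm dF(x)\|\,n(\mathrm dF(x))$.

Write $g_i=\mathrm dF(x_i)$. Each algorithm starts with $p_0=-\nabla F(x_0)$, stops if $g_i=0$, and otherwise sets

$$x_{i+1}=x_i+a_ip_i,\qquad p_{i+1}=-\nabla F(x_{i+1})+b_ip_i,$$

where $a_i$ minimizes $F$ along the line. The coefficients $b_i$ in [17] are the following.

1. Polak–Ribière: $b_i=(g_{i+1}-g_i)(\nabla F(x_{i+1}))/\|g_i\|^2$.
2. Daniel: $b_i=\mathrm d^2F(x_{i+1})(p_i,\nabla F(x_{i+1}))/\mathrm d^2F(x_{i+1})(p_i,p_i)$.
3. Fletcher–Reeves: $b_i=\|g_{i+1}\|^2/\|g_i\|^2$.

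## 3. Assumptions

Throughout, $X$ is strictly convex. A *quadratic* is a function $F$ whose second differential is a constant symmetric operator $A:X\to X^*$ satisfying Stein's condition

$$m\|h\|^2\le (Ah)(h)\le M\|h\|^2,\qquad m>0.$$

With the best constants, put $\kappa(F)=M/m$. The error is $e(x)=F(x)-\min F$.

Quadratics exist only if $X$ has an equivalent inner product norm, so we assume that it has one. We call $X$ *non-Hilbert* if its own norm is not induced by an inner product. We call $X$ *smooth* if each nonzero vector has a unique norming functional of norm one. In that case $X^*$ is strictly convex. Smoothness is assumed only where stated.

On a finite dimensional subspace $V\subset X^*$ the norm is $C^1$ away from zero, with derivative $h\mapsto h(n(g))$ at $g$. If $X$ is smooth, the norm of $V^*$ is also $C^1$, and $g\mapsto n(g)|_V$ is a homeomorphism between the unit spheres of $V$ and $V^*$.

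For nonzero $g,h\in X^*$ write $g\perp h$ if $h(n(g))=0$. This is Birkhoff orthogonality: $\|g\|\le\|g+th\|$ for all real $t$. The pair $(g,h)$ is *asymmetric* if $g\perp h$ but $h\not\perp g$. We use the theorem that, in dimension at least three, Birkhoff orthogonality is symmetric only in inner product spaces [11]. Thus $X^*$ contains an asymmetric pair whenever $X$ is non-Hilbert and $\dim X\ge3$.

## 4. Preliminaries

**Lemma 4.1.** *On a quadratic, all three algorithms satisfy*

$$a_i=\frac{\|g_i\|^2}{(Ap_i)(p_i)},\qquad g_{i+1}=g_i+a_iAp_i.\tag{4.1}$$

*The Polak–Ribière and Daniel algorithms coincide. They satisfy $(Ap_i)(p_{i+1})=0$ and $e(x_{i+1})\le(1-m/M)\,e(x_i)$.*

**Proof.** The line search gives $g_{i+1}(p_i)=0$. Hence $g_i(p_i)=-\|g_i\|^2$, and (4.1) follows. Substituting (4.1) in the first formula for $b_i$ gives the second.

Daniel's $p_i$ is an $A$-orthogonal projection of $-\nabla F(x_i)$, so $(Ap_i)(p_i)\le M\|g_i\|^2$. The step therefore lowers $F$ by at least $\|g_i\|^2/(2M)$, while $e(x_i)\le\|g_i\|^2/(2m)$. □

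The same proof gives the same error bound for steepest descent.

Write $[g]$ for the line spanned by $g$. For a plane $E\subset X^*$, define a continuous map $B$ on its lines by $B[g]=\{h\in E:h(n(g))=0\}$. Let $g\wedge h$ denote an area form on $E$.

**Lemma 4.2.** *If $g\perp h$ are unit elements of $E$, then $g$ maximizes $|f\wedge h|$ over unit $f\in E$. Every periodic point of $B$ has period two. If $X$ is smooth, $B$ is bijective.*

**Proof.** The linear functions $f\wedge h$ and $f(n(g))$ of $f$ both vanish at $h$. Hence $|f\wedge h|=|f(n(g))|\,|g\wedge h|$. For unit $f$ this is at most $|g\wedge h|$, with equality only if $n(f)=\pm n(g)$.

Along an orbit of $B$ with unit representatives $\xi_k$, the areas $|\xi_k\wedge\xi_{k+1}|$ are therefore nonincreasing. On a periodic orbit they are constant. Then $n(\xi_{k+2})=\pm n(\xi_k)$, so $[\xi_{k+3}]=[\xi_{k+1}]$.

Finally, a strictly convex norm has exactly one minimizer on each line parallel to $h$. This gives the last assertion. □

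For unit functionals $f_0,f_1,\dots$ put $n_j=n(f_j)$ and $G_{ij}=f_i(n_j)$. A *chain* is a triple with

$$G_{10}=G_{20}=G_{21}=0.$$

A *cycle* is a quadruple that also satisfies $G_{32}=G_{03}=0$. For a chain put

$$h=f_1-G_{12}f_2,\qquad h'=G_{02}f_1-G_{12}f_0.$$

The chain is *regular* if $G_{12}\ne0$, $h\not\perp f_0$ and $h'\not\perp f_0$. Within a finite dimensional subspace this is an open condition on chains.

**Lemma 4.3.** *Let $X$ be smooth. Every three dimensional subspace $W\subset X^*$ that contains an asymmetric pair contains a regular chain.*

**Proof.** We first observe that, for any chain,

$$G_{12}\neq0,\quad |G_{02}|\le|G_{12}|\quad\Longrightarrow\quad h'\not\perp f_0.\tag{4.2}$$

Otherwise $\|h'\|\le\|h'+G_{12}f_0\|=|G_{02}|\le|G_{12}|=|h'(n_0)|$. This forces $n(h')=\pm n_0$, which contradicts $f_0(n(h'))=0$.

Suppose that $W$ has no regular chain. Given unit $\xi_1\perp\xi_2$ in $W$, continue them to an orbit $\xi_1,\xi_2,\xi_3,\dots$ of $B$ in their plane. Let $\zeta\in W$ be the unit functional with $\zeta\perp\xi_1$ and $\zeta\perp\xi_2$. Up to sign it is unique and depends continuously on the pair. Each $(\zeta,\xi_k,\xi_{k+1})$ is a chain, and its $h$ is a multiple of $\xi_{k+2}$. If the first pair of the orbit is asymmetric, so are the others, since $B$ is injective.

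Choose $\xi_1\perp\xi_2$ to maximize $|\xi_1(n(\xi_2))|$. The chain $(\zeta,\xi_1,\xi_2)$ then satisfies the hypothesis of (4.2). So $h'\not\perp\zeta$ for this pair and all nearby pairs. As these chains are not regular, $\xi_3\perp\zeta$.

The chain $(\zeta,\xi_2,\xi_3)$ now has $G_{02}=0$, and the same argument gives $\xi_4\perp\zeta$. The shift $([\xi_1],[\xi_2])\mapsto([\xi_2],[\xi_3])$ is a continuous bijection of the compact space of orthogonal pairs of lines. We thus obtain a nonempty open set $O$ in this space, consisting of asymmetric pairs $(\xi,\xi')$ with

$$\xi\perp\zeta,\qquad \xi'\perp\zeta.$$

We show that no such set exists. Fix a determinant on $W$ and the dual determinant on $W^*$, with the associated cross products. For unit representatives put

$$D=|\det(\xi,\xi',\zeta)|=\|\xi\times\xi'\|.$$

Let $n,n',n''\in W^*$ be the restrictions of $n(\xi),n(\xi'),n(\zeta)$. On $O$ the pairing matrix of the two triples has determinant one, and $n\times n'$ is a multiple of $\zeta$. Hence

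$$1/D=|\det(n,n',n'')|=\|n\times n'\|.$$

Consider two motions within $O$.

(a) Fix $\xi$ and move $\xi'$ along the unit circle of $\ker n$. The velocity $\dot\xi'$ is a multiple of $\zeta$, so the derivative of $D$ is $\pm\det(\xi,\dot\xi',\zeta)=0$.

(b) Fix $\xi'$ and move $n$ along the unit circle of $\ker\xi'$. The velocity $\dot n$ is a multiple of $n''$, so the derivative of $1/D$ is $\pm\det(\dot n,n',n'')=0$.

Orthogonal pairs correspond homeomorphically to a point $[\xi']$ of the projective plane together with a line $\ker n$ through it. By (b), $D$ locally depends only on the point. By (a), it is then constant on short segments in an open range of directions. So $D$ is locally constant on $O$.

However, $\xi'\not\perp\xi$, so $\|\xi'+t\xi\|<1$ for some arbitrarily small $t$. Normalize $\xi'+t\xi$ to $\tilde\xi'$, and take a unit $\tilde\xi\perp\tilde\xi'$ in the same plane. This pair is close to the original one. By Lemma 4.2 its value of $D$ is at least $\|\xi\times\tilde\xi'\|>\|\xi\times\xi'\|$, a contradiction. □

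In any cycle, the minor of $G$ with indices $0,2,3$ is

$$\Delta=1+G_{02}G_{23}G_{30}>0.\tag{4.3}$$

Indeed all entries have modulus at most one, and $|G_{02}|=1$ would give $n_2=\pm n_0$, contrary to $G_{20}=0$.

**Lemma 4.4.** *Let $X$ be smooth and non-Hilbert, with $\dim X\ge4$. There are subspaces $W\subset V\subset X^*$ of dimensions three and four, and a cycle any three of whose members form a basis of $W$, such that for some $c>0$*

$$1-f(n_1)\ge c\|f-f_1\|^2\quad\text{for all unit }f\in V.\tag{4.4}$$

**Proof.** By Lemma 4.3, some four dimensional $V$ contains a regular chain.

The unit functionals $f_1$ satisfying (4.4) are dense in the sphere of $V$, by the farthest point argument of Straszewicz [18]. Give $V$ a Euclidean norm $|\cdot|$, and let $z$ be an outer normal at a given point of the unit sphere. Let $f^R$ be a point of the unit ball farthest from $-Rz$. By strict convexity, $f^R$ tends to the given point as $R\to\infty$. For $f$ in the ball,

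$$|f-f^R|^2\le2\langle f^R+Rz,f^R-f\rangle.$$

The supporting hyperplane at $f^R$ is unique, so the right side is a positive multiple of $1-f(n(f^R))$.

Move $f_1$ slightly so that (4.4) holds. Then move $n_0|_V$ slightly into $\ker f_1$, changing $f_0$ accordingly, and move $f_2$ slightly so that it annihilates $n_0$ and $n_1$. The result is still a regular chain. Let $W$ be its span.

On the unit circle of the plane $\{f\in W:f(n_2)=0\}$, the function $f_0(n(f))$ is continuous and odd. Any zero $f_3$ completes a cycle. This plane meets $\operatorname{span}(f_1,f_2)$ in $[h]$ and $\operatorname{span}(f_0,f_1)$ in $[h']$. By regularity $f_3$ lies in neither. Finally, $f_0,f_2,f_3$ are independent by (4.3). □

We now turn a cycle into a run of the algorithm. Define successively

$$r_4=G_{30},\quad r_1=G_{01}-\frac{G_{31}}{r_4},\quad r_2=G_{12}-\frac{G_{02}}{r_1},\quad r_3=G_{23}-\frac{G_{13}}{r_2},$$

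$$q_0=n_0,\quad q_1=n_1-\frac{G_{31}}{r_4}q_0,\quad q_2=n_2-\frac{G_{02}}{r_1}q_1,\quad q_3=n_3-\frac{G_{13}}{r_2}q_2,$$

and suppose that no $r_j$ vanishes. Evaluating column by column gives

$$\big(f_i(q_j)\big)=\begin{pmatrix}1&r_1&0&0\\0&1&r_2&0\\0&0&1&r_3\\r_4&0&0&1\end{pmatrix},\qquad \lambda:=r_1r_2r_3r_4=1-\det G.\tag{4.5}$$

For $0\le j\le3$ put $g_j=r_1\cdots r_jf_j$ and $u_j=q_j/(r_1\cdots r_j)$. Extend to all integers by $g_{j+4}=\lambda g_j$ and $u_{j+4}=u_j/\lambda$. Then

$$g_{j-1}(u_j)=g_j(u_j)=1,\qquad g_{j+1}(u_j)=g_{j+2}(u_j)=0.\tag{4.6}$$

Finally put $y_j=g_j-g_{j+1}$, $(s_0,s_1,s_2,s_3)=(u_0,u_1,\lambda u_2,\lambda u_3)$ and $s_{j+4}=\lambda s_j$.

**Lemma 4.5.** *Suppose that $0<\lambda<1$.*

(1) *If a quadratic $F(x)=\frac12(Ax)(x)$ satisfies $As_j=y_j$ for $0\le j\le3$, then $x_i=\sum_{j\ge i}s_j$ is a run of Daniel's algorithm. In particular $x_{i+4}=\lambda x_i\neq0$.*

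(2) *Suppose also that $\lambda\ge\frac12$, that $\|s_j\|,\|g_j\|\le L$ for $0\le j\le3$, and that $\|y_0+y_2\|^2\le L(1-\lambda)$. Then such a quadratic exists with $\kappa(F)\le C/(1-\lambda)$, where $C$ depends only on $L$ and $X$.*

**Proof.** (1) We have $Ax_i=g_i$, and $p_0$ is parallel to $s_0$. Suppose $p_i$ is parallel to $s_i$. The line search ends at $x_{i+1}$, because $g_{i+1}(s_i)=0$. By construction $n(g_{i+1})$, and hence $p_{i+1}$, lies in $\operatorname{span}(s_i,s_{i+1})$. Both $p_{i+1}$ and $s_{i+1}$ are nonzero and $A$-orthogonal to $s_i$, the latter by (4.6). So they are parallel.

(2) Fix an equivalent inner product on $X$, with norm $|\cdot|$, and use it to identify $X^*$ with $X$. For $c\in\mathbb R^4$ put $s(c)=\sum c_js_j$ and $y(c)=\sum c_jy_j$. By (4.6), the matrix $(y_i(s_j))$ splits into an even and an odd block, each equal to

$$\begin{pmatrix}1&-\lambda\\-\lambda&\lambda\end{pmatrix}.$$

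It is symmetric, with quadratic form

$$Q(c)=\lambda(c_0-c_2)^2+\lambda(c_1-c_3)^2+(1-\lambda)(c_0^2+c_1^2).$$

We have $y_0+y_1+y_2+y_3=(1-\lambda)g_0$ and

$$y(c)=c_0(y_0+y_2)+c_1(y_1+y_3)+(c_2-c_0)y_2+(c_3-c_1)y_3.$$

The hypotheses therefore give a constant $C_1\ge1$ with

$$|y(c)|^2\le C_1Q(c),\qquad |s(c)|^2\le C_1Q(c)/(1-\lambda).$$

Put $\mu=(1-\lambda)/(2C_1)$ and $z(c)=y(c)-\mu s(c)$. The bilinear form $\langle z(c),s(c')\rangle$ is symmetric, and its quadratic form is at least $Q/2$. Let $c^1,\dots,c^4$ be an orthonormal basis for it. Then $Q(c^k)\le2$, so $|z(c^k)|^2\le4C_1+2\mu$. Define

$$Ax=\mu x+\sum_{k=1}^4\langle z(c^k),x\rangle z(c^k).$$

Then $As(c)=y(c)$, and the spectrum of $A$ lies in $[\mu,16C_1+9\mu]$. Equivalence of the two norms completes the proof. □

## 5. Convergence of conjugate gradient algorithms on quadratics

**Theorem 5.1.** *Let $X$ be as in Section 3, smooth, non-Hilbert, and of finite or infinite dimension at least four. There is a constant $C=C(X)$ with the following property. For every sufficiently large $K$ there are a quadratic $F$ with $\kappa(F)\le K$ and a starting point for which the Polak–Ribière and Daniel algorithms satisfy*

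$$e(x_i)\ge\Big(1-\frac CK\Big)^i e(x_0)>0\qquad\text{for all }i\ge0.$$

**Proof.** Take the cycle of Lemma 4.4. None of its $r_j$ vanishes. Otherwise the column of (4.5) containing the first vanishing one would give a vector annihilated by three of the $f_i$ and not by the fourth. Since the four functionals are dependent, $\lambda=1$. We perturb $f_1$ to make $\lambda<1$.

Choose $0\ne v\in V$ annihilating $n_0,n_2,n_3$, with $v(n_1)\ge0$. By (4.3), $v\notin W$. For small $t\ge0$ put

$$\nu(t)=\min_\tau\|f_1+\tau f_2+tv\|,\qquad f_1^t=\frac{f_1+\tau(t)f_2+tv}{\nu(t)},\qquad n_1^t=n(f_1^t),$$

where $\tau(t)$ is the minimizer. It is unique and continuous, and $\tau(0)=0$.

We have $f_1^t(n_0)=0$, and minimality gives $f_2(n_1^t)=0$. Thus $(f_0,f_1^t,f_2,f_3)$ is a cycle. Its numbers $r_j$ and $\lambda$ are continuous in $t$, and its $s_j$ and $g_j$, $0\le j\le3$, remain bounded.

The row of $G$ belonging to $f_1^t$ may be replaced by that of $tv/\nu$ without changing the determinant. Hence

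$$1-\lambda=\det G=\Delta\,t\,v(n_1^t)/\nu(t).$$

Also $\nu(t)=f_1(n_1^t)+tv(n_1^t)\le1+tv(n_1^t)$. Using (4.4) and $v\notin W$, we obtain

$$tv(n_1^t)\ \ge\ \nu(t)-1-tv(n_1)\ =\ \nu(t)\big(1-f_1^t(n_1)\big)\ \ge\ c\,\nu(t)\|f_1^t-f_1\|^2\ \ge\ c't^2.$$

So $1-\lambda\ge c''t^2$ with $c''>0$. By continuity, $1-\lambda$ takes every sufficiently small positive value.

It remains to bound $w=y_0+y_2=g_0-g_1+g_2-g_3$. By (4.6), $w(u_0)=1-\lambda$ and $w(u_1)=w(u_2)=w(u_3)=0$. Thus $w(n_j)=O(1-\lambda)$ for $j=0,2,3$.

Write $w=w'+O(t)v$ with $w'\in W$. The fixed vectors $n_0,n_2,n_3$ are annihilated by $v$, and they separate the points of $W$ by (4.3). Hence $\|w'\|=O(1-\lambda)$, and so $\|w\|^2=O(1-\lambda)$.

Lemma 4.5 now gives a quadratic with $\kappa(F)\le C_2/(1-\lambda)$ and a run with $e(x_{4i})=\lambda^{2i}e(x_0)$. Choose $t$ so that $1-\lambda=C_2/K$. Since the error is nonincreasing,

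$$e(x_i)\ge e(x_{4i})\ge(1-2C_2/K)^ie(x_0).\qquad□$$

Together with Lemma 4.1 and Daniel's bound, this gives a dichotomy.

**Corollary 5.1.** *Let $X$ be as in Section 3, smooth and of dimension at least four. Let $K$ be large and $0<\delta\le\frac12$. On quadratics with $\kappa(F)\le K$, the worst-case number of Polak–Ribière or Daniel steps needed to reach $e(x_i)\le\delta e(x_0)$ is $O(\sqrt K\log(1/\delta))$ if $X$ is a Hilbert space. Otherwise it is $\Theta(K\log(1/\delta))$, with constants depending on $X$.*

The next result is less precise, but it needs no smoothness and covers dimension three and all three algorithms.

**Theorem 5.2.** *Let $X$ be strictly convex and non-Hilbert, with $3\le\dim X<\infty$. For each of the three algorithms, each integer $k\ge1$ and each $\delta\in(0,1)$, there are a quadratic and a starting point with $e(x_k)>(1-\delta)e(x_0)$.*

**Proof.** The recursion (4.1) makes sense for a semidefinite operator $A_0$ as long as $(A_0p_i)(p_i)>0$. It suffices to find such an $A_0$, and $g_0$ outside its range, for which $k$ steps are defined. To see this, take $A_1$ positive definite and

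$$F(x)=\tfrac12((A_0+\varepsilon A_1)x)(x)+g_0(x),\qquad x_0=0.$$

As $\varepsilon\downarrow0$, the value $F(x_k)$ has a finite limit while $\min F\to-\infty$.

Let $(\xi,h)$ be an asymmetric pair, spanning a plane $E$.

*Polak–Ribière and Daniel.* By Lemma 4.2, $B^i[\xi]\ne[\xi]$ for $i\ge1$. Choose $\eta\in E$ outside all the lines $B^i[\xi]$, $i\ge0$, and put $A_0=\xi\otimes\xi+\eta\otimes\eta$. Choose a unit vector $z$ annihilated by $E$, and a vector $w$ with $\xi(w)=1$ and $\eta(w)=0$. Let $g_0$ be a unit functional norming $z+tw$. For small $t>0$ we have $g_0(z)>0$, so $g_0\notin E$.

Let $c_i=\xi$ for even $i$ and $c_i=\eta$ for odd $i$. Daniel's rule gives inductively $c_{i+1}(p_i)=0$ and $c_i(p_i)=-\|g_i\|c_i(n(g_i))$. Step $i$ is defined when the latter number is nonzero, and then

$$g_{i+1}=g_i-\frac{\|g_i\|}{c_i(n(g_i))}\,c_i.$$

As $t\downarrow0$ we have $tg_1\to-\xi$. Suppose that $tg_i$ tends to a nonzero element of $B^{i-1}[\xi]$. Since $c_i\notin B^i[\xi]$, the denominator has a nonzero limit, and $tg_{i+1}$ tends to an element of $B^i[\xi]$. This element is nonzero because $c_i\notin B^{i-1}[\xi]$. So $k$ steps are defined for small $t$.

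*Fletcher–Reeves.* Put $A_0=\xi\otimes\xi$, $g_i=h+\sigma_i\xi$ and $\rho(\sigma)=\|h+\sigma\xi\|$. With $w_i=\xi(p_i)/\|g_i\|^2$ the recursion is

$$w_{-1}=0,\qquad w_i=w_{i-1}-\rho'(\sigma_i)/\rho(\sigma_i),\qquad \sigma_{i+1}=\sigma_i+1/w_i.$$

Step $i$ is defined when $w_i\ne0$. Let

$$\beta(\sigma)=\sigma-\frac{\rho(\sigma)}{\rho'(\sigma)}=-\frac{h(n(h+\sigma\xi))}{\xi(n(h+\sigma\xi))}.$$

Since $\xi\perp h$, we have $\beta(\sigma)\to0$ as $|\sigma|\to\infty$. Since $h\not\perp\xi$, the largest minimizer $\sigma_*$ of $\rho$ is nonzero.

Let $\sigma_0\downarrow\sigma_*$. Then $|\sigma_1|=|\beta(\sigma_0)|\to\infty$. For $i\ge1$,

$$w_i=\frac{\sigma_{i-1}-\beta(\sigma_i)}{(\sigma_i-\sigma_{i-1})(\sigma_i-\beta(\sigma_i))}.$$

By induction $w_i\sim\sigma_{i-1}/\sigma_i^2\ne0$ and $|\sigma_{i+1}/\sigma_i|\to\infty$. So $k$ steps are defined for $\sigma_0$ close to $\sigma_*$. □

## 6. Termination in two steps

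Individual quadratics may still be minimized in finitely many steps. In Hilbert space, two steps always suffice exactly when $A$ has at most two eigenvalues. We now find what replaces this condition.

In this section $3\le d=\dim X<\infty$, and the dual norm is real analytic away from zero. Its unit sphere then contains no segment, so $X$ is smooth.

Fix a quadratic with minimizer $0$. Put $\langle x,y\rangle=(Ax)(y)$, with norm $|\cdot|$ and unit sphere $S$. Identify $X^*$ with $X$ through $A$, and write $N$ for the dual norm. Then $\mathrm dF(x)=x$, and $n(x)$ is the Euclidean gradient of $N$.

Let $U$ be the set where $x$ and $n(x)$ are independent. Call the other nonzero vectors *eigenvectors*. One step suffices from them. For $x\in U$ put

$$P(x)=\operatorname{span}(x,n(x)),\qquad Tx=x-\frac{N(x)}{|n(x)|^2}n(x),\qquad n^\perp(x)=|n(x)|\frac{Tx}{|Tx|}.$$

Here $Tx$ is the first iterate, and $n^\perp(x)$ is $n(x)$ turned through a right angle in $P(x)$.

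We say that $N$ is of *Radon type* if $N(n^\perp(x))$ is constant on $U$. In a plane this is Radon's condition that the unit circle, turned through a right angle, be a multiple of its polar [14]. A different, symplectic, extension of Radon curves is studied in [1].

We say that $N$ is of *isoparametric type* if $N|_S$ is a function of a Cartan–Münzner polynomial. This is a homogeneous polynomial $\Phi$ of degree $k$ such that $|\operatorname{grad}\Phi|^2=k^2|x|^{2k-2}$ and its Laplacian is a constant multiple of $|x|^{k-2}$. Such norms were studied by Xu [20].

We use Münzner's theorem [15; 2, Chapter 3]. Let a compact connected hypersurface of $S$ have constant principal curvatures, $k$ of them distinct. Then $k\in\{1,2,3,4,6\}$, and the hypersurface is a level set of a Cartan–Münzner polynomial of degree $k$. All level sets of that polynomial in $S$ are connected, and the regular ones are parallel.

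We may assume that $N|_S$ is nonconstant, so that $U$ is dense. Otherwise $N$ is of both types and one step always suffices.

**Lemma 6.1.** *From $x\in U$, Daniel's algorithm stops in two steps if and only if $n(Tx)\in P(x)$. The Fletcher–Reeves algorithm does so if and only if, in addition, $\langle x,n(Tx)\rangle=0$.*

**Proof.** Termination means that $p_1$ is parallel to $Tx$. The vectors $p_0$ and $Tx$ form an orthogonal basis of $P(x)$. So termination means that $n(Tx)\in P(x)$ and that $b_0$ has Daniel's value. By Lemma 4.1, the Fletcher–Reeves value differs from it by $\langle x,\nabla F(Tx)\rangle/N(x)^2$. □

**Lemma 6.2.** *The map $T$ is a local diffeomorphism on a dense open subset of $U$.*

**Proof.** By homogeneity it suffices to consider $y=Tx/|Tx|$ on $U\cap\{N=1\}$. If the claim fails, then on some open set $y$ is a submersion with connected fibers onto a submanifold $Y\subset S$ with $\dim Y<d-1$.

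Write $x=\rho\omega+\tau y$, where $\rho=1/|n|$, $\omega=\rho n$ and $\tau=|Tx|$. Put $\zeta=\tau\omega$. The relation $\langle\omega,\mathrm dx\rangle=0$ becomes

$$\mathrm d\rho+\langle\zeta,\mathrm dy\rangle=0.$$

So $\rho$ is a function on $Y$. On the fiber over $y_0$, the vector $\zeta$ lies in the affine space $H$ of vectors orthogonal to $y_0$ whose component tangent to $Y$ is $-\operatorname{grad}\rho(y_0)$.

The fiber and $H$ have the same positive dimension. On the fiber $x=\rho(y_0)\zeta/|\zeta|+|\zeta|y_0$, so $\zeta$ is an immersion and its image is open in $H$. On this image

$$N\big(\rho(y_0)\zeta/|\zeta|+|\zeta|y_0\big)=1.$$

The identity continues analytically along a ray in $H$ avoiding zero. This is impossible, since the argument of $N$ tends to infinity. □

Call a plane *invariant* if $n$ maps its nonzero vectors into it. The next lemma is related to Wang's theorem on transnormal functions [19]. Analyticity allows a direct proof.

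**Lemma 6.3.** *If $P(x)$ is invariant for a dense set of $x$ in some nonempty open subset of $U$, then $N$ is of isoparametric type. If $N$ is of isoparametric type, every $P(x)$ is invariant.*

**Proof.** Invariance gives $x\wedge n(x)\wedge\mathrm dn(x)(n(x))=0$. By analyticity this holds for all $x\ne0$.

Let $Z=n(x)-N(x)x$ be the gradient of $N|_S$. The identity says that the covariant derivative $D_ZZ$ is parallel to $Z$. Thus gradient lines are arcs of great circles. For $Y$ orthogonal to $Z$ we have $Y|Z|^2=2\langle D_ZZ,Y\rangle=0$, so $|Z|$ is locally constant on regular levels.

Let $\Sigma$ be a component of a regular level, with unit normal $\nu=Z/|Z|$. For $p\in\Sigma$ put $\gamma_p(t)=p\cos t+\nu(p)\sin t$. For small $t$,

$$N(\gamma_p(t))=\psi(t),\qquad Z(\gamma_p(t))=\psi'(t)\gamma_p'(t),$$

with $\psi$ independent of $p$. By analyticity both identities hold for all $t$.

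Let $Y$ be a principal vector, with $\mathrm d\nu(Y)=-Y\cot\theta$ and $0<\theta<\pi$. Differentiate the second identity along $Y$ at $t=\theta$. The derivative of $\gamma_p(\theta)$ is zero, and that of $\gamma_p'(\theta)$ is $-Y/\sin\theta$. Hence $\psi'(\theta)=0$. Since $\psi'$ has finitely many zeros in $(0,\pi)$, the principal curvatures of $\Sigma$ are constant.

Let $\Phi$ be Münzner's polynomial. On $S$ the differentials of $N$ and $\Phi$ are dependent near $\Sigma$, and hence everywhere. So $N$ is constant on the regular levels of $\Phi$, and by continuity on all levels.

Conversely, let $N|_S$ be a function of $\Phi$. The spherical gradient of $\Phi$ has squared length $k^2(1-\Phi^2)$, so its integral curves are arcs of great circles. By analyticity it is tangent to the whole of each such circle. It is nonzero at all but finitely many points of the circle, and there $Z$ is a multiple of it. So the plane of the circle is invariant. This covers a dense set of $x\in U$, and continuity gives the rest. □

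**Theorem 6.1.** *Let $3\le\dim X<\infty$, let the dual norm be real analytic away from zero, and fix a quadratic.*

(1) *The Fletcher–Reeves algorithm stops within two steps from every starting point if and only if $N$ is of Radon type.*

(2) *The Polak–Ribière and Daniel algorithms do so if and only if $N$ is of Radon type or of isoparametric type.*

**Proof.** (1) Let $|x\wedge y|$ denote Euclidean area, and put

$$\Pi(x,y)=\log\frac{|x\wedge y|}{N(x)N(y)}.$$

The gradient of $\log|x\wedge y|$ in $y$ is the vector of $\operatorname{span}(x,y)$ whose inner products with $x$ and $y$ are $0$ and $1$. Thus $\partial_y\Pi=0$ exactly when $n(y)$ lies in this plane and $\langle x,n(y)\rangle=0$.

By symmetry, $\partial_x\Pi(x,Tx)=0$ always. By Lemma 6.1, termination from $x$ is equivalent to $\partial_y\Pi(x,Tx)=0$. Moreover

$$\Pi(x,Tx)=-\log N(n^\perp(x)),$$

and the differential of this function is $\partial_y\Pi\circ\mathrm dT$. By Lemma 6.2 and continuity, termination throughout $U$ is equivalent to $N(n^\perp)$ being locally constant.

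It is then constant. Indeed, along a segment joining two independent points of $U$, the vector $Tx$ is analytic with finitely many zeros. Hence $|n|N(Tx)/|Tx|$ extends continuously across them.

(2) Sufficiency follows from (1) and Lemmas 6.1 and 6.3. Suppose that Daniel's algorithm always stops within two steps and that $N$ is not of Radon type. Then $\langle x,n(Tx)\rangle\ne0$ on a nonempty open set $O\subset U$.

By Lemma 6.2, the preimage under $T$ of a dense open set is dense and open. By Baire's theorem, a dense set of $x\in O$ has $T^ix\in U$ for all $i$.

For such $x$, Lemma 6.1 gives $P(T^ix)=P(x)$, and in this plane $[T^ix]=B^i[x]$. Since $B^2[x]\ne[x]$, Lemma 4.2 shows that these lines are all distinct. The component of $n$ normal to $P(x)$ is analytic on the unit circle of $P(x)$ and has infinitely many zeros. So $P(x)$ is invariant, and Lemma 6.3 applies. □

In every dimension $d\ge3$, neither family contains the other.

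**Example 6.1.** Split $\mathbb R^d$ into two nonzero orthogonal summands, and put $N^4=|x'|^4+|x''|^4$. This norm is of isoparametric type, with $\Phi=|x'|^2-|x''|^2$. Take $x=(2e',e'')$ with unit vectors $e',e''$. Then $Tx$ is parallel to $(-e',8e'')$, and $n(Tx)$ to $(-e',512e'')$. Since $\langle x,n(Tx)\rangle\ne0$, the norm is not of Radon type.

The quartic polynomials of Ferus, Karcher and Münzner [6] give further isoparametric norms $N^4=|x|^4+\varepsilon\Phi$, for small $\varepsilon$. For some of these the level hypersurfaces in $S$ are not homogeneous.

**Example 6.2.** Let $\Lambda=\operatorname{diag}(2,\frac12,\dots,\frac12)$, and consider the pairs $(x,n)$ with $n=\Lambda x$ and $\langle x,n\rangle=1$. If $x,n$ are independent and $R$ is a quarter turn of their plane, then $\Lambda R\Lambda=R$ on that plane. So $(Rn,Rx)$ is another such pair.

Let $\Omega x=(-x_2,x_1,0,\dots,0)$, and put

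$$\ell=\langle\Omega x,n\rangle,\qquad Q=\exp(3\varepsilon\ell^2\Omega),\qquad \tilde x=e^{-2\varepsilon\ell^3}Qx,\qquad \tilde n=e^{2\varepsilon\ell^3}Qn.$$

Then $\langle\tilde x,\tilde n\rangle=1$ and $\langle\tilde n,\mathrm d\tilde x\rangle=\langle n,\mathrm dx\rangle=0$. For small $\varepsilon\neq0$ the points $\tilde x$ form a symmetric analytic hypersurface $C^2$-close to the ellipsoid. It is the unit sphere of an analytic norm $N$ with gradient $\tilde n$.

Passing to $(Rn,Rx)$ reverses the sign of $\ell$, and so replaces $\tilde x$ by $QRQ^{-1}\tilde n$. Hence $N(n^\perp)=1$, and $N$ is of Radon type.

The eigenvectors of $N$ are the nonzero vectors of $[e_1]$ and $e_1^\perp$, and $N$ is constant on $S\cap e_1^\perp$. In an invariant plane $P(\tilde x)$, the maximum and minimum of $N|_S$ would be distinct values taken at eigenvectors. The plane would therefore contain $e_1$. But $P(\tilde x)=Q\operatorname{span}(e_1,x)$ does not contain $e_1$ when $x_1x_2x_3\ne0$. So $N$ is not of isoparametric type.

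## 7. Numerical computations

The slow runs of Theorem 5.1 can be checked in rational arithmetic. Let $X=\mathbb R^4$ with the $\ell_{3/2}$ norm. Then $n(g)$ is parallel to the vector of signed squares of the coordinates of $g$. Let $J$ interchange the first and last pairs of coordinates. For $0<t<65/9$ put

$$\omega=1-\frac{(65-9t)(4097-65t^2)}{65(4097+9t^3)},\qquad \lambda=\omega^2,$$

$$g_0=(1,-4,0,0),\qquad g_1=\frac{65\omega}{14t}(16,1,2t,t),\qquad g_{j+2}=-\omega Jg_j,$$

$$q_0=(1,-16,0,0),\qquad q_1=(256,1,4t^2,t^2)+\frac{513+65t}{14}\,q_0,\qquad q_{j+2}=Jq_j.$$

The vectors $u_j=q_j/g_j(q_j)$ satisfy (4.6). With $y_j=g_j-g_{j+1}$, the quadratic

$$F(x)=\frac{(y_0+y_2)(x)^2+(y_1+y_3)(x)^2}{2(1-\lambda)}+\frac{y_2(x)^2+y_3(x)^2}{2\lambda}$$

satisfies $As_j=y_j$. Start at the point where $\mathrm dF=g_0$. By Lemma 4.5(1), the Polak–Ribière and Daniel algorithms give $e(x_i)=\omega^ie(x_0)$ whenever $4$ divides $i$.

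For $t=7$ we have $\omega=29071/29185$. After 3500 steps on this problem in four variables, the relative error still exceeds $10^{-6}$. With any Euclidean norm, four steps would suffice. As $t\uparrow65/9$, the factor $\omega$ tends to one.

## References

[1] M. Berezovik, M. Bialy, Outer billiards of symplectically self-polar convex bodies, arXiv:2501.12165.

[2] T.E. Cecil, P.J. Ryan, Geometry of Hypersurfaces, Springer, New York, 2015.

[3] H. Crowder, P. Wolfe, Linear convergence of the conjugate gradient method, IBM J. Res. Develop. 16 (1972) 431–433.

[4] J.W. Daniel, The conjugate gradient method for linear and nonlinear operator equations, SIAM J. Numer. Anal. 4 (1967) 10–26.

[5] S. Das Gupta, R.M. Freund, X.A. Sun, A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[6] D. Ferus, H. Karcher, H.F. Münzner, Cliffordalgebren und neue isoparametrische Hyperflächen, Math. Z. 177 (1981) 479–502.

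[7] R. Fletcher, C.M. Reeves, Function minimization by conjugate gradients, Comput. J. 7 (1964) 149–154.

[8] M. Golomb, R.A. Tapia, The metric gradient in normed linear spaces, Numer. Math. 20 (1972) 115–124.

[9] F. Heber, F. Schöpfer, T. Schuster, A CG-type method in Banach spaces with an application to computerized tomography, arXiv:1602.04036.

[10] M.R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Res. Nat. Bur. Standards 49 (1952) 409–436.

[11] R.C. James, Inner products in normed linear spaces, Bull. Amer. Math. Soc. 53 (1947) 559–564.

[12] A.V. Knyazev, I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, SIAM J. Matrix Anal. Appl. 29 (2007) 1267–1280.

[13] I. Kuruzov, I. Dorofeev, A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727.

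[14] H. Martini, K.J. Swanepoel, Antinorms and Radon curves, Aequationes Math. 72 (2006) 110–138.

[15] H.F. Münzner, Isoparametrische Hyperflächen in Sphären I, II, Math. Ann. 251 (1980) 57–71; 256 (1981) 215–232.

[16] E. Polak, G. Ribière, Note sur la convergence de méthodes de directions conjuguées, Rev. Française Informat. Recherche Opérationnelle 3 (16) (1969) 35–43.

[17] I. Stein, Jr., Conjugate gradient methods in Banach spaces, Nonlinear Anal. 63 (2005) e2621–e2628.

[18] S. Straszewicz, Über exponierte Punkte abgeschlossener Punktmengen, Fund. Math. 24 (1935) 139–143.

[19] Q.M. Wang, Isoparametric functions on Riemannian manifolds I, Math. Ann. 277 (1987) 639–646.

[20] M. Xu, The Minkowski norm and Hessian isometry induced by an isoparametric foliation on the unit sphere, Sci. China Math. 65 (2022).
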